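# Joint estimation of the drift and the volatility for the fractional stochastic heat equation observed at finitely many sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fractional stochastic heat equation with a multiplicative Gaussian noise, white in time and Riesz-correlated in space. The solution is observed at finitely many sites during a fixed time interval. If $H$ denotes its temporal Hurst index, we prove that the drift parameter can be separated from the volatility if and only if $H\ge 1/4$. In that case two sites suffice, and the minimax rate for $n$ sampling times is $n^{2H-1/2}$, or $\sqrt{\log n}$ when $H=1/4$. An explicit estimator attains it without knowledge of the volatility function. For $H<1/4$, and for space-time white noise, we show that different drifts produce equivalent laws, although these laws are not Gaussian.

## 1 Introduction

This paper deals with the joint estimation of the drift parameter $\theta>0$ and the volatility $\sigma$ in the equation

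$$\frac{\partial u}{\partial t}(t,x)=-\theta(-\Delta)^{\alpha/2}u(t,x)+\sigma(u(t,x))\dot W(t,x),\qquad t\in[0,T],\ x\in\mathbb R^d,\tag{1}$$

with $u(0,\cdot)=0$ and $\alpha\in(1,2]$. The Gaussian noise $W$ is white in time. Its spatial covariance $f$ is either the Riesz kernel $|x|^{-\beta}$, with $0<\beta<\min(d,\alpha)$, or the Dirac mass, in which case $d=\beta=1$. The solution is recorded at fixed sites $x_1,\dots,x_M$, and $T$ is fixed. We put

$$\kappa=\beta/\alpha,\qquad H=(1-\kappa)/2.\tag{2}$$

Inference for discretely observed stochastic heat equations rests mainly on power variations. Mahdi Khalil and Tudor [17] used them to estimate $\theta$ at the rate $\sqrt n$ when $\sigma=1$ (their Riesz order is $\gamma=d-\beta$). They left the joint estimation of drift and volatility as an open problem. Related limit theorems are in [1, 6], and in [7, 11, 16, 18] for multiplicative noise. The temporal variations at a site reveal only one combination of the parameters, which for (1) is $\theta^{-\kappa/2}\sigma$. Cialenco and Huang [9] separate the two factors by adding a dense spatial sample. Hildebrandt and Trabs [14] proved that the number of sites must indeed diverge for the linear equation on an interval with $\alpha=2$ and white noise. For Riesz noise, Chong [6, Remark 2.4] noticed that the correlation between increments at two sites may decay more slowly than $n^{-1/2}$. For this reason he excluded, in that range, functionals of several sites from his central limit theorem.

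We solve the joint estimation problem for finitely many sites, for every Lipschitz $\sigma$ bounded away from $0$ and $\infty$. Set

$$r_n=\begin{cases}n^{2H-1/2}&\text{for Riesz noise with }H>1/4,\\ \sqrt{\log n}&\text{for Riesz noise with }H=1/4,\\ 1&\text{otherwise.}\end{cases}\tag{3}$$

When $r_n\to\infty$, the vanishing correlation between two sites determines $\theta$. We turn it into an estimator with rate $r_n$ that does not involve $\sigma$ and is asymptotically mixed normal for $H>1/4$ (Theorem 1). No estimator and no choice of $n$ sampling times improves this rate in the minimax sense. When $r_n=1$, the parameters $(\theta,\theta^{\kappa/2}\sigma)$, $\theta>0$, give equivalent laws even to the continuous records (Theorem 2 and its corollaries).

The value $1/4$ is known from mixed fractional Brownian motion. Adding an independent Brownian motion to a fractional one with $H<1/4$ preserves its measure class [19], see also [5], and estimation above this threshold is studied in [8]. The main difficulty here is that Gaussian criteria for equivalence do not apply when $\sigma$ is not constant. We construct instead a feedback control of finite energy that makes two solutions agree at the sites during the whole time interval. Comparing laws through a control and Girsanov's theorem is the method of generalized couplings [3, 4, 13, 15], and a gain that blows up at a terminal time appears in [20]. Our gain blows up along the observation set. We combine it with a Gaussian step which removes a Brownian component that is too rough for Girsanov's theorem.

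Section 2 treats the covariations at two sites and the estimators. Section 3 compares the laws of the observations and derives the lower bounds. Section 4 concludes.

The letters $c,C$ denote positive constants that may vary. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\mathrm{KL}$ for relative entropy, and $A=(-\Delta)^{\alpha/2}$. From now on $\Delta=T/n$ is the mesh.

## 2 The fractional heat equation observed at two sites

### 2.1 General properties of the solution

Fix $\Lambda>1$. Let $\Theta$ be the set of pairs $(\theta,\sigma)$ such that $\theta$ and all values of $\sigma$ lie in $[\Lambda^{-1},\Lambda]$ and $\sigma$ is $\Lambda$-Lipschitz. All constants are uniform over $\Theta$.

Let $G_t$ have Fourier transform $e^{-t|\xi|^\alpha}$, and let $(\mathcal F_t)$ be the filtration of the noise. Equation (1) has a unique mild solution (see [10]),
$$u(t,x)=\int_0^t\!\!\int G_{\theta(t-s)}(x-z)\,\sigma(u(s,z))\,W(ds,dz).$$
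For $0\le a<1$ define
$$\Gamma^{(a)}_t(x)=t^{-d/\alpha}\big(1+|x|^\alpha/t\big)^{a-1-d/\alpha},\qquad\Gamma_t=\Gamma_t^{(0)},$$
and set $G_t=\Gamma_t=0$ for $t\le0$. We will use the following facts.

- The standard kernel bounds (see [2] for $\alpha<2$) read
$$G_t+t|\partial_tG_t|+t^{1/\alpha}|\nabla G_t|\le C\Gamma_t.\tag{4}$$
- By scaling and by the definition of $\Gamma$, for $t\le T$,
$$\|\Gamma_t^{(a)}\|_{L^1}\le C,\qquad\|f*\Gamma_t^{(a)}\|_\infty\le Ct^{-\kappa},\qquad\Gamma_t(z)\le Ct\,\Gamma_1(z)\ \text{ if }|z|\ge c.\tag{5}$$
- Let $q\ge2$ and let $F$ be predictable with $\|F(t-r,z)\|_q\le\varphi(r)\Gamma_r^{(a)}(x-z)$. The Burkholder and Minkowski inequalities and (5) give
$$\Big\|\int_0^t\!\!\int F\,dW\Big\|_q^2\le C\int_0^t\varphi(r)^2r^{-\kappa}\,dr.\tag{6}$$
- Since $\sigma$ is bounded, (4) and (6) yield
$$\|u(t,x)\|_q\le C,\qquad\|u(t,x)-u(s,z)\|_q\le C\big(|t-s|+|x-z|^\alpha\big)^H.\tag{7}$$
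- The solution $u^0$ for $\sigma=1$ is a multiple of a bifractional Brownian motion in time, as in [17]:
$$\mathbf E\,u^0(t,x)u^0(s,x)=\frac{c_*}{2\theta^{\kappa}}\big((t+s)^{2H}-|t-s|^{2H}\big),\qquad c_*=\frac{(G_1*f)(0)}{2H}.\tag{8}$$

### 2.2 Covariations of the solution

Fix two sites $x\ne x'$. Let $D=|x-x'|$ and $f_0=f(x-x')$, so that $f_0=D^{-\beta}$ for Riesz noise and $f_0=0$ for white noise. With $t_i=i\Delta$, let $\xi_i$ and $\zeta_i$ be the increments over $[t_{i-1},t_i]$ of $u(\cdot,x)$ and $u^0(\cdot,x)$. A prime refers to the site $x'$. Define
$$Q_n=\sum_{i=1}^n\xi_i\xi_i',\qquad S_n=\sum_{i=1}^n|\xi_i\xi_i'|,$$
$$Y_t=\sigma(u(t,x))\,\sigma(u(t,x')),\qquad I_j=\frac1T\int_0^T(Y_t)^j\,dt\quad(j=1,2).$$
We also need
$$s_n^2=c_*\theta^{-\kappa}\Delta^{2H},\qquad\varrho_n=\frac{f_0\Delta}{s_n^2},\qquad v_H=\frac14\sum_{j\in\mathbb Z}\big(|j+1|^{2H}+|j-1|^{2H}-2|j|^{2H}\big)^2.$$

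With $g_i(s,\cdot)=G_{\theta(t_i-s)}-G_{\theta(t_{i-1}-s)}$ we have
$$\xi_i=\int_0^T\!\!\int g_i(s,x-z)\,\sigma(u(s,z))\,W(ds,dz),\tag{9}$$
and, by (4), for $s<t_i$,
$$|g_i(s,\cdot)|\le\frac{C\Delta}{\Delta+t_i-s}\big(\Gamma_{t_i-s}+\Gamma_{t_{i-1}-s}\big),\qquad\int g_i(s,z)\,dz=\mathbf 1_{[t_{i-1},t_i)}(s).\tag{10}$$
For $0\le l<i$, let $\xi_{i,l}$ be the part of (9) that comes from the interval $(t_{i-l-1},t_{i-l}]$, which we call the interval of lag $l$. Define $\zeta_{i,l}$ likewise. By (6),
$$\|\xi_{i,l}\|_q+\|\zeta_{i,l}\|_q\le C\Delta^H(1+l)^{H-3/2}.\tag{11}$$
The right side is summable in $l$ because $H<1/2$.

**Lemma 1.** *We have $Q_n=Tf_0I_1+\mathcal M_n+\mathcal R_n$, where $\|\mathcal R_n\|_2\le Cn^{-H}$ and*
$$|\mathbf E\,\mathcal M_n\mathcal M_{n'}|\le Cn^{-H}(n')^{\kappa-H}\qquad\text{for all }n,n'.$$
*Moreover, $\mathcal M_n/(\sqrt n\,s_n^2)$ converges stably in law to $\sqrt{v_HI_2}\,\mathcal N$, with $\mathcal N$ standard normal and independent of $W$.*

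*Proof.* Let $N_i(s)$ be the integral (9) stopped at time $s$. By Itô's formula,
$$Q_n=\sum_i\langle N_i,N_i'\rangle_T+\mathcal M_n,\qquad\mathcal M_n=\sum_i\int_0^T(N_i\,dN_i'+N_i'\,dN_i).$$

*The brackets.* For $0<r,r'\le T$,
$$\iint\Gamma_r(x-z)\Gamma_{r'}(x'-z')\big\|\sigma(u(s,z))\sigma(u(s,z'))f(z-z')-f_0Y_s\big\|_2\,dz\,dz'\le C(r+r')^H.\tag{12}$$
Indeed, if $|z-x|$ and $|z'-x'|$ are at most $D/4$, the norm is at most $C(|z-x|^{\alpha H}+|z'-x'|^{\alpha H})$ by (7). The remaining region contributes $C(r+r')$ by (5). From (10) and (12),
$$\Big\|\langle N_i,N_i'\rangle_T-f_0\int_{t_{i-1}}^{t_i}Y_s\,ds\Big\|_2\le C\int_0^\infty\frac{\Delta^2r^H}{(\Delta+r)^2}\,dr=C\Delta^{1+H}.\tag{13}$$
Summing over $i$ bounds $\mathcal R_n$.

*The covariances.* We have $\mathcal M_n=\iint\Phi_n\,dW$, where
$$\Phi_n(s,z)=\sigma(u(s,z))\sum_i\big[N_i(s)g_i(s,x'-z)+N_i'(s)g_i(s,x-z)\big].$$
On the interval of lag $l$, (11) gives $\|N_i(s)\|_2\le C\Delta^H(1+l)^{H-1}$. By (5) and (10), the function $\bar\Phi_n=\|\Phi_n\|_2$ therefore satisfies
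$$\sup_s\|\bar\Phi_n(s,\cdot)\|_{L^1}\le Cn^{-H},\qquad\int_0^T\|f*\bar\Phi_n(s,\cdot)\|_\infty\,ds\le Cn^{\kappa-H}.$$
The covariance bound follows from the Itô isometry.

*The limit.* Expand
$$\mathcal M_n=\sum_{l,l'}\sum_i\big(\xi_{i,l}\xi'_{i,l'}-\mathbf 1_{l=l'}\langle\xi_{i,l},\xi'_{i,l}\rangle\big),$$
where the bracket is that of the two stochastic integrals. For fixed $l,l'$, the terms are martingale differences in $i$. Their sum has $L^2$ norm at most $C\sqrt n\,s_n^2[(1+l)(1+l')]^{H-3/2}$. We may thus restrict to $l,l'<\ell$ and $i>\ell$, and let $\ell\to\infty$ at the end.

The same orthogonality lets us replace $\xi_{i,l}$ by $\sigma(u(t_{i-\ell},x))\zeta_{i,l}$, since the two differ by $O(\Delta^{2H})$ in $L^4$. We do the same at $x'$. It remains to study
$$\frac1{\sqrt n}\sum_{i>\ell}Y_{t_{i-\ell}}\eta_i,\qquad\eta_i=s_n^{-2}\big(\bar\zeta_i\bar\zeta_i'-\mathbf E\,\bar\zeta_i\bar\zeta_i'\big),\qquad\bar\zeta_i=\sum_{l<\ell}\zeta_{i,l}.$$
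The $\eta_i$ are stationary and $\ell$-dependent, and $\eta_i$ is independent of $\mathcal F_{t_{i-\ell}}$. Hence freezing $Y$ at the left endpoints of a fixed partition with mesh $\varepsilon$ costs at most $C_\ell\varepsilon^H$ in $L^2$.

By the central limit theorem for $\ell$-dependent arrays, the normalized sums of the $\eta_i$ over the cells converge to independent Gaussian variables. The convergence holds jointly with any finite family of Wiener integrals. These are uncorrelated with the $\eta_i$, so the convergence is stable and the limits are independent of $W$.

By (12), $\mathbf E\,\bar\zeta_i\bar\zeta_j'=O(\Delta)=o(s_n^2)$. The long-run variance of $(\eta_i)$ thus tends to $\sum_j(s_n^{-2}\mathbf E\,\bar\zeta_i\bar\zeta_{i+j})^2$, which does not depend on $n$ by scaling. By (8) and (11), this sum tends to $v_H$ as $\ell\to\infty$. ∎

For two standard normal variables with correlation $\varrho$, the mean of the absolute value of their product is
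$$\mu(\varrho)=\frac2\pi\Big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\Big).$$

**Lemma 2.** *For $n$ large, $\big\|S_n/(ns_n^2)-\mu(\varrho_n)I_1\big\|_1\le Cn^{-H}$.*

*Proof.* In (9), group the lags with $2^j\le l+1<2^{j+1}$. In each group, replace $\sigma(u(s,z))$ by its value at $x$ and at the initial time of the group. This factor can be taken out of the integral, and we then replace it by $\sigma(u(t_{i-1},x))$. By (6), (7) and Hölder's inequality, the two errors are at most $C(2^j\Delta)^H\Delta^H2^{j(H-1)}$ in $L^2$. Since $2H<1$, summation gives
$$\|\xi_i-\sigma(u(t_{i-1},x))\zeta_i\|_2\le C\Delta^{2H}.$$
We may therefore replace $S_n/(ns_n^2)$ by $n^{-1}\sum_iY_{t_{i-1}}F_i$, where $F_i=|\zeta_i\zeta_i'|/s_n^2$.

By (8), and by (13) for $\sigma=1$, we have $\mathbf EF_i=\mu(\varrho_n)+O(n^{-H}+i^{2H-2})$. Together with (7), this settles the contribution of the means.

Resampling the noise on the interval of lag $l$ changes $F_i$ by at most $C(1+l)^{H-3/2}$ in $L^2$. The same bound then holds for $\mathbf E[F_i|\mathcal F_{t_{i-l}}]-\mathbf E[F_i|\mathcal F_{t_{i-l-1}}]$. These variables are orthogonal in $i$, so a sum of $k$ consecutive terms $F_i-\mathbf EF_i$ has $L^2$ norm at most $C\sqrt k$. Freezing $Y$ on blocks of $2^j$ indices and telescoping in $j$, we get
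$$\Big\|\frac1n\sum_iY_{t_{i-1}}(F_i-\mathbf EF_i)\Big\|_1\le\frac C{\sqrt n}+C\sum_{j\ge0}(2^j\Delta)^H2^{-j/2}\le Cn^{-H}.\qquad∎$$

### 2.3 Estimators for the drift and the volatility

In this subsection the noise is of Riesz type and $H\ge1/4$. Then
$$\varrho_n=\frac{(\theta\Delta)^\kappa}{c_*D^\beta},$$
which does not involve $\sigma$.

If $H>1/4$, put $\bar Q_n=Q_n$. If $H=1/4$, put
$$\bar Q_n=\frac1{j_n}\sum_{j=0}^{j_n-1}Q_{n2^{-j}},\qquad j_n=\Big\lceil\tfrac12\log_2n\Big\rceil.$$
In the second case we first discard fewer than $\sqrt n$ final observations, so that all the $n2^{-j}$ are integers. This changes $T$ and $I_1$ by $O(n^{-1/2})$ and affects none of the bounds.

The function $\psi(\varrho)=\varrho/\mu(\varrho)$ is an increasing bijection of $[-1,1]$ with $\psi'(0)>0$. We extend its inverse by $\pm1$ and define
$$\widehat\varrho_n=\psi^{-1}\Big(\frac{\bar Q_n}{S_n}\Big),\qquad\widehat\theta_n=\frac{\big(c_*D^\beta|\widehat\varrho_n|\big)^{1/\kappa}}{\Delta},\qquad\widehat I_n=\frac{D^\beta\bar Q_n}T.\tag{14}$$

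**Theorem 1.** *For Riesz noise with $H\ge1/4$, the sequences $r_n(\widehat\theta_n-\theta)$ and $r_n(\widehat I_n-I_1)$ are bounded in probability, uniformly over $\Theta$. If $H>1/4$, then, stably in law,*
$$n^{2H-1/2}\big(\widehat\theta_n-\theta\big)\longrightarrow\frac{c_*D^\beta\theta^{1-\kappa}}{\kappa T^\kappa}\,\frac{\sqrt{v_HI_2}}{I_1}\,\mathcal N.\tag{15}$$

*Proof.* Define $\bar{\mathcal M}_n$ from the $\mathcal M_n$ as $\bar Q_n$ was defined from the $Q_n$. For $H>1/4$, Lemma 1 gives $\mathbf E\bar{\mathcal M}_n^2\le Cn^{1-4H}$. For $H=1/4$ it gives
$$\mathbf E\bar{\mathcal M}_n^2\le Cj_n^{-2}\sum_{j,j'<j_n}2^{-|j-j'|/4}\le C/j_n.$$
In both cases $\|\bar{\mathcal M}_n\|_2\le C/r_n$. The remainders in Lemmas 1 and 2 are $o(1/r_n)$, because $H>2H-1/2$. This proves the claim on $\widehat I_n$.

Since $Tf_0=ns_n^2\varrho_n$ and $I_1\ge\Lambda^{-2}$, we also obtain
$$\frac{\bar Q_n}{S_n}=\psi(\varrho_n)(1+e_n),\qquad e_n=\frac{\bar{\mathcal M}_n}{ns_n^2\varrho_nI_1}+o_P(1/r_n).$$
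As $\varrho_n\to0$, the mean value theorem gives $\widehat\varrho_n/\varrho_n=1+e_n(1+o_P(1))$. Hence $\widehat\theta_n/\theta=1+\kappa^{-1}e_n(1+o_P(1))$, uniformly over $\Theta$. Finally, (15) follows from Lemma 1 and the identity $\sqrt n\,\varrho_n=n^{2H-1/2}(\theta T)^\kappa/(c_*D^\beta)$. ∎

**Remark 1.**

- If $\sigma=\lambda\sigma_0$ with $\sigma_0$ known, divide $\widehat I_n$ by $n^{-1}\sum_i\sigma_0(u(t_i,x))\sigma_0(u(t_i,x'))$. By (7), the result estimates $\lambda^2$ at the rate $r_n$.
- Three sites that do not form an equilateral triangle also determine $\alpha$ and $\beta$. By Lemma 2, $\log_2(S_{2n}/S_n)\to\kappa$ at a polynomial rate. With the averaged form of $\bar Q_n$, we have $\widehat\varrho_n/\varrho_n\to1$ for every $H\ge1/4$. The ratio of the $\widehat\varrho_n$ for two distances $D\neq D'$ thus tends to $(D'/D)^\beta$.

## 3 The law of the observations at finitely many sites

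### 3.1 Scaling and preliminary estimates

Fix distinct sites $x_1,\dots,x_M$, a function $\sigma$ as in the definition of $\Theta$, and an arbitrary set $\mathbb T\subset[0,T]$ of $n\ge2$ sampling times. For $\theta\in[\Lambda^{-1},\Lambda]$, let $P_\theta$ be the law of $(u(t,x_k))_{t\in\mathbb T,\,k\le M}$ when the parameters in (1) are $(\theta,\theta^{\kappa/2}\sigma)$.

The field $U(t,x)=u(t,\theta^{1/\alpha}x)$ solves (1) with parameters $(1,\sigma)$, driven by a copy of $W$. So $P_\theta$ is the law of $U$ observed at the points
$$a_k=\theta^{-1/\alpha}x_k.$$
Changing $\theta$ therefore amounts to moving the sites. For a noise $X$, the *solution driven by $X$* will mean the solution of
$$u(t,x)=\int_0^t\!\!\int G_{t-s}(x-z)\,\sigma(u(s,z))\,X(ds,dz).$$

Let $\nu\in(0,1)$ be a regularization parameter, which will tend to $0$. We measure the distance to the observation set by
$$\delta(t)=1\wedge\big(\nu\vee\operatorname{dist}(t,\mathbb T)\big),\qquad\rho(t,x)=1\wedge\big(\delta(t)+\min_k|x-a_k|^\alpha\big).$$
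**In this section the constants do not depend on $\nu$, $n$, $\mathbb T$ or $\theta$.** We have
$$\big|\rho(t,x)^{1/\alpha}-\rho(s,z)^{1/\alpha}\big|\le|t-s|^{1/\alpha}+|x-z|.\tag{16}$$
Since $\rho^{-b}\le1+\sum_k|z-a_k|^{-\alpha b}$, scaling gives
$$\int\Gamma_r^{(a)}(x-z)\,\rho(s,z)^{-b}\,dz\le Cr^{-b},\qquad0\le b<d/\alpha,\quad r\le T.\tag{17}$$
For $b\le1$ the set $\{\delta<b\}$ has measure at most $2nb$. By the rearrangement inequality, for nonnegative nonincreasing $\varphi_1,\varphi_2$ and $\tau\le t$,
$$\int_0^\tau\varphi_1(r)\,\varphi_2(\delta(t-r))\,dr\le\int_0^\tau\varphi_1(r)\,\varphi_2(cr/n)\,dr.\tag{18}$$

The spatial Cameron–Martin norm of $W$ is given by $\|g\|_{\mathcal K}^2=c\int|\widehat g(\xi)|^2|\xi|^{d-\beta}d\xi$. In particular,
$$\|g(\cdot/\ell)\|_{\mathcal K}=\ell^{\beta/2}\|g\|_{\mathcal K},\qquad\|G_r\|_{\mathcal K}=cr^{\kappa/2-d/\alpha}.\tag{19}$$

Choose $R_0>0$ such that $|a_k-a_l|\ge10R_0$ for all $k\ne l$ and all $\theta$. A *smooth noise of size $\varepsilon\le\Lambda$* is a field
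$$B(t,x)=\sum_jb_j(x)B_t^j,\qquad\sum_j\|b_j\|^2_{C^{d+3}}\le C\varepsilon.$$
Here the $B^j$ are independent Brownian motions, independent of $W$, and the $b_j$ are supported in the balls of radius $3R_0$ around the $a_k$. When $W$ is white we only use $B=0$. The covariance of $W+B$ is bounded in absolute value by $Cf$, so (6) and (7) hold for this noise too.

We call $X$ *admissible* if $X=W+B$, or if $X=W+\int h\,dt$ for a predictable functional $h$ of the $B^j$ with bounded paths. In the first case we set $h=0$. Let $g$ be predictable, possibly for a larger filtration in which $W$ and the $B^j$ remain Wiener processes. Girsanov's theorem (see [3, Appendix A]) and pathwise uniqueness show that the solutions $v$ and $u$, driven by $X+\int g\,dt$ and by $X$, satisfy
$$\mathrm{KL}\big(\mathrm{Law}(v)\,\big|\,\mathrm{Law}(u)\big)\le\frac12\,\mathbf E\int_0^T\|g(t,\cdot)\|_{\mathcal K}^2\,dt.\tag{20}$$

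### 3.2 Approximate solutions

**Definition 1.** Let $w$ be a predictable field with locally bounded paths, with $w(0,\cdot)=0$ and $\sup\|w(t,x)\|_2<\infty$. For $0<\tau\le t$ put
$$\mathcal D_\tau(t,x)=w(t,x)-\big(G_\tau*w(t-\tau,\cdot)\big)(x)-\int_{t-\tau}^t\!\int G_{t-s}(x-z)\,\sigma(w(s,z))\,X(ds,dz).$$
We say that $w$ is an *$(L,p)$-approximate solution* for $X$ if $\|\mathcal D_\tau(t,x)\|_2\le L(\rho(t,x)+\tau)^p$ for all $\tau,t,x$.

The next result is the main tool. It says that a control of bounded energy makes a true solution follow an approximate one on the observation set.

**Proposition 1.** *Let $H+\frac12\le p<1$. Let $X$ be admissible with $\rho^2\|h\|_6^3\le L$, and let $w$ be an $(L,p)$-approximate solution for $X$. Then there is a field $v$ such that*
$$\|v(t,x)-w(t,x)\|_2\le CL\rho(t,x)^p.$$
*The relative entropy of its law with respect to that of the solution driven by $X$ is at most $CL^2$ if $p>H+\frac12$, and at most $CL^2\log^2n$ if $p=H+\frac12$.*

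*Proof.* Let $N\ge1$ be chosen later, and let $V=N(\rho^{-1}-1)$. We take for $v$ the solution driven by $X+\int g\,dt$, where
$$g(t,\cdot)=-\frac1\Lambda\int G_{\rho(t,z)/N^2}(\cdot-z)\,V(t,z)\,y(t,z)\,dz,\qquad y=v-w.$$
The function $V$ vanishes outside a bounded set, and $\rho\ge\nu$. So $y(t,\cdot)\mapsto g(t,\cdot)$ is a bounded linear map from $L^1$ of that set into $L^\infty\cap\mathcal K$. Picard iteration with truncation gives a local solution. As $\sigma$ is bounded, Gronwall's lemma shows that it is global and that
$$\|y\|_*:=\sup_{t,x}e^{-Nt}\rho(t,x)^{-p}\|y(t,x)\|_2<\infty.$$

*Step 1: a damped equation.* Fix $(t,x)$ and write $\rho_0=\rho(t,x)$, $V_0=V(t,x)$ and $\tau_0=\rho_0/N=(V_0+N)^{-1}$. Subtract the identity that defines $\mathcal D_\tau$ from the equation for $v$ on $[t-\tau,t]$. Then average over $\tau$ distributed as the minimum of $t$ and an exponential time of rate $V_0$. Since $y(0,\cdot)=0$, we get $y(t,x)=T_1+T_2-T_3$, where
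$$T_1=\int_0^te^{-V_0r}\int G_r(x-z)\,\big(V_0y+\sigma(v)g\big)(t-r,z)\,dz\,dr,$$
$$T_2=\int_0^t\!\!\int e^{-V_0(t-s)}G_{t-s}(x-z)\,\big(\sigma(v)-\sigma(w)\big)(s,z)\,X(ds,dz),$$
and $T_3$ is the average of $\mathcal D_\tau(t,x)$. The mean of $\tau$ is $\int_0^te^{-V_0r}dr\le T\wedge V_0^{-1}\le C\rho_0$. By concavity, $\|T_3\|_2\le CL\rho_0^p$.

*Step 2: the term $T_1$.* By the semigroup property and the bounds on $\sigma$, at time $t-r$,
$$\int G_r(x-z)\,\sigma(v)g\,dz=-\int\vartheta\,G_{r+\rho/N^2}(x-z)\,Vy\,dz$$
for a random function $\vartheta$ with values in $[\Lambda^{-2},1]$. For $a,b\ge0$ we have $|a-\vartheta b|\le(1-\Lambda^{-2})a+|a-b|$. Substitute $r=\tau_0s$ and $z=x+\tau_0^{1/\alpha}\xi$, and put $R=\rho(t-r,z)/\rho_0$. This gives $\|T_1\|_2\le J\,e^{Nt}\rho_0^p\|y\|_*$, where
$$J=\int_0^{t/\tau_0}\!\!\int e^{-s}R^p\Big\{(1-\Lambda^{-2})G_s(\xi)+\big|(1-\rho_0)G_s(\xi)-(R^{-1}-\rho_0)G_{s+R/N}(\xi)\big|\Big\}\,d\xi\,ds.$$
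We claim that $J\le1-\Lambda^{-2}+o(1)$ as $N\to\infty$, uniformly in all the other data.

Put $\ell=s+|\xi|^\alpha$. By (16), $|R^{1/\alpha}-1|\le2(\ell/N)^{1/\alpha}$. On a set $\{\ell\le\ell_0\}$ we thus have $R\to1$ uniformly, and $G_{s+R/N}\le C\Gamma_{s+1/N}$ controls the small values of $s$. This set contributes at most $1-\Lambda^{-2}+o(1)$.

For $\ell\ge1$ we use $R\le C\ell$, $0\le R^{-1}-\rho_0\le R^{-1}$ and (4). The integrand is then at most
$$Ce^{-s}(1+s)\,\ell^{-1-d/\alpha}\big(\ell^p+R^{p-1}\mathbf 1_{R<1/2}\big).$$
The first term is integrable on $\{\ell\ge1\}$ because $p<1$, so its integral over $\{\ell>\ell_0\}$ is small for large $\ell_0$. On $\{R<1/2\}$ we have $\ell\ge cN$ and $R\ge\min_k|\xi-\xi_k|^\alpha/N$, where the $\xi_k$ are the rescaled sites. Since $\alpha(1-p)<d$,
$$\int R^{p-1}\mathbf 1_{R<1/2}\,d\xi\le CN^{d/\alpha}.$$
The second term therefore contributes at most $C/N$, and the claim is proved.

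*Step 3: the term $T_2$.* By (16),
$$\rho(t-r,z)^p\,G_r(x-z)\le C(\rho_0+r)^p\,\Gamma_r^{(p)}(x-z).$$
By (6), the martingale part of $T_2$ has norm at most $C\tau_0^He^{Nt}\rho_0^p\|y\|_*$. For the drift part, we distinguish whether $|h|\le1/\rho$ or not, and find
$$|\sigma(v)-\sigma(w)|\,|h|\le\Lambda|y|/\rho+\Lambda\rho^2|h|^3.$$
By (17) with $b=1-p$, the first term contributes at most $Ce^{Nt}\tau_0^p\|y\|_*$. The second contributes at most $CL\rho_0$. Altogether
$$\|y\|_*\le\big(1-\Lambda^{-2}+o(1)+CN^{-H}+CN^{-p}\big)\|y\|_*+CL.$$
We fix $N$ large and obtain $\|y\|_*\le CL$.

*Step 4: the energy.* By Minkowski's inequality, (19) and $1-\kappa/2=H+1/2$,
$$\Big\|\,\|g(t,\cdot)\|_{\mathcal K}\Big\|_2\le CL\int_{\{\rho(t,z)<1\}}\rho(t,z)^{p-H-\frac12-\frac d\alpha}\,dz.$$
The integral is bounded if $p>H+\frac12$. If $p=H+\frac12$, it is at most $C(1+|\log\delta(t)|)$. We conclude by (18) and (20). ∎

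### 3.3 Moving the sites

Let $\theta'\in[\Lambda^{-1},\Lambda]$ be a second value, with sites $a_k'$, and put $\varepsilon=|\theta-\theta'|$. Denote by $\mathcal P(X)$ the law of the solution driven by $X$ on $\mathbb T\times\{a_1,\dots,a_M\}$. Let $\mathcal P'(X)$ be its law on $\mathbb T\times\{a_1',\dots,a_M'\}$.

For laws $P$ and $Q$ on $\mathbb R^{nM}$, which may depend on $\nu$, we write $P\preceq Q$ if there are laws $\widetilde P$ with the following two properties: $\mathrm{KL}(\widetilde P|Q)\le C$, and the Prokhorov distance between $\widetilde P$ and $P$ tends to $0$ as $\nu\to0$ with $\mathbb T$ fixed. Note that $\rho=\nu$ on the observation set.

**Lemma 3.** *There are smooth noises $B$ and $B'$ of size $\varepsilon$, around the $a_k$ and the $a_k'$ respectively, such that $\mathcal P(W+B)\preceq\mathcal P'(W+B')$. For white noise one can take $B=B'=0$.*

*Proof.* We identify the ball of radius $2R_0$ around $a_k$ with that around $a_k'$ by translation. In these coordinates, the two covariances of $W$ differ only between distinct balls $k<l$. The difference is
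$$f(y-z+a_k'-a_l')-f(y-z+a_k-a_l),\qquad|y|,|z|\le2R_0.$$
This function vanishes for white noise. For Riesz noise it is smooth on $|y|,|z|\le3R_0$, and all its derivatives are $O(\varepsilon)$.

After a cutoff and a real Fourier expansion, it can be written as $\sum_{i,j}c_{ij}e_i(y)e_j(z)$. Here the $e_i$ are smooth and supported in the ball of radius $3R_0$, and
$$\sum_{i,j}|c_{ij}|\big(\|e_i\|^2_{C^{d+3}}+\|e_j\|^2_{C^{d+3}}\big)\le C\varepsilon.$$
For each $k<l$ and each $i,j$, include in $B$ and in $B'$ respectively the functions
$$\sqrt{|c_{ij}|/2}\,\big(e_i(\cdot-a_k)+\operatorname{sgn}(c_{ij})\,e_j(\cdot-a_l)\big),\qquad\sqrt{|c_{ij}|/2}\,\big(e_i(\cdot-a_k')-\operatorname{sgn}(c_{ij})\,e_j(\cdot-a_l')\big).$$
If $W'$ is a copy of $W$, then $X=W+B$ and $X'=W'+B'$ have the same covariance on the union of the identified balls.

View $(W,B)$ and $(W',B')$ as cylindrical Wiener processes. The restrictions of $X$ and $X'$ to the balls generate isometric subspaces. We identify these subspaces and take their orthogonal complements independent. This gives a joint Wiener process for which $X=X'$ on the identified balls.

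Let $u$ be driven by $X$. Put $w(t,x)=u(t,x-a_k'+a_k)$ if $|x-a_k'|<2R_0$ for some $k$, and $w=0$ elsewhere. The defect of $w$ for $X'$ is bounded in $L^2$. If $|x-a_k'|\le R_0$, subtract the equation satisfied by the translate of $u$. Only integrals over $|z-x|\ge R_0$ remain, so (5) gives $\|\mathcal D_\tau(t,x)\|_2\le C\tau$. For all other $x$ we have $\rho\ge c$, where $\rho$ is built from the $a_k'$. Thus $w$ is a $(C,p)$-approximate solution for every $p<1$, and Proposition 1 applies. ∎

### 3.4 Removing a smooth noise

In this subsection the noise is of Riesz type, and $B$ is a smooth noise of size $\varepsilon\le C/r_n$. Since $B$ is Brownian in time, it produces a defect with exponent $1/2$, which is too small for Proposition 1. We therefore split $B$ into two parts. The first has no effect on the observations in the linear equation. The second is a drift whose energy is large, but whose law is hard to detect.

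We choose two exponents as follows.

- If $H<1/4$, we fix $1<m<\min(6/5,2\kappa)$ and $\eta=0$.
- If $H\ge1/4$, we take $m=1$ and $\eta=(1-2\kappa)/8$.

In both cases $m/2-\eta<d/\alpha$ and $m/2+H<1$. Also $L:=\sqrt\varepsilon\,n^\eta$ is bounded.

Let $\phi$ be smooth and nondecreasing, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Let $\chi$ be smooth and radially nonincreasing, equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. For $r<s$ and $|z-a_k|\le3R_0$, put
$$\omega(s,r,z)=\phi\Big(\frac{s-r}{\delta(r)^m}\Big)\,\chi\Big(\frac{z-a_k}{(s-r)^{1/(m\alpha)}}\Big).$$
Since $\delta$ is $1$-Lipschitz,
$$0\le\partial_s\omega\le\frac C{s-r},\qquad\omega=0\ \text{ if }s-r\le c\rho^m,\qquad\omega=1\ \text{ if }s-r\ge C\rho^m,\tag{21}$$
where $\rho$ may be evaluated either at $(s,z)$ or at $(r,z)$. Define
$$Z(s,z)=\int_0^s\big(1-\omega(s,r,z)\big)B(dr,z),\qquad h_1(s,z)=\int_0^s\partial_s\omega(s,r,z)\,B(dr,z),$$
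both being zero outside the balls, and set $h=h_1-AZ$. By the stochastic Fubini theorem,
$$dZ=dB-h_1\,ds,\qquad dZ+AZ\,ds=dB-h\,ds.\tag{22}$$
For fixed $\nu$, the process $h$ is continuous with values in $L^\infty\cap\mathcal K$. So $W+\int h\,dt$ is admissible.

**Lemma 4.** *For every $q\ge2$,*
$$\|Z\|_q\le C\sqrt\varepsilon\,\rho^{m/2},\qquad\|AZ\|_q\le C\sqrt\varepsilon\,\rho^{m/2-1},\qquad\|h_1\|_q+\|h\|_q\le C\sqrt\varepsilon\,\rho^{-m/2}.\tag{23}$$
*Both relative entropies between $\mathcal P(W)$ and $\mathcal P(W+\int h\,dt)$ are at most $C\varepsilon^2r_n^2$.*

*Proof.* All these fields are Gaussian, so it suffices to take $q=2$. The bounds on $Z$ and $h_1$ follow from (21).

Put $\tau=s-r$ and $\ell=\tau^{1/(m\alpha)}$, and write $\|b_j\|$ for the $C^{d+3}$ norm. Near $a_k$, the functions $\omega b_j$ and $\tau\,\partial_s\omega\,b_j$ are dilates by $\ell$ of functions supported in a fixed ball, with $C^{d+3}$ norm at most $C\|b_j\|$. They vanish unless $\tau\ge\delta(r)^m/4$, in which case $\ell^\alpha\ge c\,\delta(s)$. Hence
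$$|A(\omega b_j)(z)|\le C\|b_j\|\big(\tau^{1/m}+\rho(s,z)\big)^{-1}.$$
Squaring and integrating in $\tau$ gives the bound on $AZ$. The bound on $h$ follows because $m\ge1$.

Next, $h(s)=\sum_j\int_0^sk_j(s,r)\,dB^j_r$, with $k_j=(\partial_s+A)(\omega b_j)-Ab_j$. The same description and (19) give
$$\|k_j(s,r)\|_{\mathcal K}\le C\|b_j\|\big(s-r+\delta(r)^m\big)^{\frac\kappa{2m}-1}.$$
Let $K:L^2([0,T];\ell^2(\mathbb N))\to L^2([0,T];\mathcal K)$ be the operator with this kernel. Relative to $W$, the Gaussian noise $W+\int h\,dt$ has covariance $I+KK^*$. An eigenvalue $\lambda\ge0$ of $KK^*$ contributes at most $\lambda^2/4$ to either relative entropy. Both entropies are thus at most $\frac14\|K^*K\|_{HS}^2$.

Consider the kernel $\int\langle k_j(s,r),k_{j'}(s,r')\rangle_{\mathcal K}\,ds$ of $K^*K$ for $r'<r$. If $m>1$, it is bounded by $C\|b_j\|\|b_{j'}\|(r-r')^{\kappa/m-1}$. This is square integrable because $m<2\kappa$, so $\|K^*K\|^2_{HS}\le C\varepsilon^2$. If $m=1$, it is bounded by $C\|b_j\|\|b_{j'}\|(r-r'+\delta(r))^{\kappa-1}$, and (18) gives
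$$\|K^*K\|_{HS}^2\le C\varepsilon^2\int_0^T\!\!\int_0^T(a+r/n)^{2\kappa-2}\,da\,dr\le C\varepsilon^2r_n^2.$$

Finally, conditioning on the $B^j$ and using the Cameron–Martin theorem, we see that the two solutions are the same measurable function of their driving noises. Relative entropy does not increase under this map. ∎

We now transfer (22) to the nonlinear equation. The form of the correction is the one used for controlled paths [12].

**Lemma 5.** *Let $X$ and $X'$ be the noises $W+B$ and $W+\int h\,dt$, in either order, so that $dX'-dX=\pm(dZ+AZ\,ds)$. If $u$ is driven by $X$, then*
$$w=u\pm\sigma(u)Z$$
*is a $(CL,p)$-approximate solution for $X'$, with $p=\frac12+mH$. If $\sigma$ is constant, $w$ is the solution driven by $X'$.*

*Proof.* Write $\rho^{-m/2}\le\delta^{-\eta}\rho^{-(m/2-\eta)}$. Then (17), (18) and (23) give, for $0\le e\le H$ and $a<1$,
$$\int_0^\tau r^{-e}\int\Gamma^{(a)}_r(x-z)\big(\|h\|_q+\|h_1\|_q\big)(t-r,z)\,dz\,dr\le CL\,\tau^{1-m/2-e}.\tag{24}$$
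It follows that (7) also holds for the solution driven by $W+\int h\,dt$. Indeed, take two points at distance $b=|t-t'|+|x-x'|^\alpha$. For $r\ge b$ the two kernels differ by at most $C(b/r)^H\Gamma_r$, and we use (24) with $e=H$. For $r<b$ we use it with $e=0$.

Fix $t,x,\tau$, and put $s_0=t-\tau$ and $\bar\rho=\rho(t,x)+\tau$. By (16), for $s\in[s_0,t)$,
$$\rho(s,z)\le C\bar\rho\,\Big(1+\frac{|x-z|^\alpha}{t-s}\Big).$$
Below, powers of the last factor with total exponent $a<1$ are absorbed into $\Gamma^{(a)}_{t-s}$. The equation for $u$ gives
$$\mathcal D_\tau(t,x)=\pm\,\mathcal C[\sigma(u)]-\int_{s_0}^t\!\int G_{t-s}(x-z)\big(\sigma(w)-\sigma(u)\big)\,dX',$$
where
$$\mathcal C[F]=(FZ)(t,x)-\big(G_\tau*(FZ)(s_0,\cdot)\big)(x)-\int_{s_0}^t\!\int G_{t-s}(x-z)\,F\,(dZ+AZ\,ds)\,dz.$$
By (6) and (23), the integral against $X'$ has norm at most $C\sqrt\varepsilon\,\bar\rho^{m/2}\tau^H+C\varepsilon\tau$. This is acceptable because $m/2+H\ge p$.

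By Duhamel's formula, $\mathcal C[F]=0$ if $F$ is an $\mathcal F_{s_0}$-measurable constant. This proves the last assertion of the lemma. It also lets us take
$$F(s,z)=\sigma(u(s,z))-\sigma(u(s_0,x)),\qquad\|F(s,z)\|_4\le C\big(\tau+|x-z|^\alpha\big)^H.$$
The first two terms of $\mathcal C[F]$ are then at most $C\sqrt\varepsilon\,\tau^H\bar\rho^{m/2}$ in $L^2$.

*The case $m=1$.* We use $dZ+AZ\,ds=dB-h\,ds$. The Itô isometry and (24) bound the remaining integral by $CL\tau^{H+1/2}$, as required.

*The case $m>1$.* Now $H<1/4$ and $L=\sqrt\varepsilon$. By (17) and (23), the term with $AZ$ is at most $C\sqrt\varepsilon\,\tau^{H+m/2}$. It remains to estimate
$$\int_{s_0}^t\!\int G_{t-s}(x-z)\,F(s,z)\,(dB-h_1\,ds)\,dz,\tag{25}$$
and here we need the cancellation between $dB$ and $h_1\,ds$.

Let $\bar u$ be driven by $X$ up to time $s_0$ and by $W$ afterwards. It satisfies (7), by the argument above. By (6), (24) and the singular Gronwall lemma, $\|u-\bar u\|_4\le C\tau^{1-m/2}$ on $[s_0,t]\times\mathbb R^d$. Replacing $F$ in (25) by
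$$\bar F=\sigma(\bar u)-\sigma(u(s_0,x))$$
thus costs at most $C\sqrt\varepsilon\,\tau^{2-m}$. We have $2-m\ge p$, since $m(1+H)\le3/2$.

Split $h_1$ according to whether the integration variable $r$ is smaller or larger than $s_0$. By (21), the first part has $L^4$ norm at most
$$C\sqrt\varepsilon\,(s-s_0)^{-1/2}\,\mathbf 1_{s-s_0\le C\rho(s,z)^m}\le C\sqrt\varepsilon\,(s-s_0)^{-1/2-H}\rho(s,z)^{mH}.$$
Since $H+mH<1$, its contribution is at most $C\sqrt\varepsilon\,\tau^{1/2}\bar\rho^{mH}$.

What is left involves only the increments of the $B^j$ after $s_0$, which are independent of $\bar F$. Put $\Phi(s,z)=G_{t-s}(x-z)\bar F(s,z)$ and $r^*=(r+t)/2$. Conditionally on $\bar F$, Fubini's theorem writes this last term as
$$\sum_j\int_{s_0}^t\Big(\int b_j(z)\,\mathcal E(r,z)\,dz\Big)dB^j_r,$$
where, with $z$ omitted from the notation,
$$\mathcal E(r)=\int_r^{r^*}\big(\Phi(r)-\Phi(s)\big)\partial_s\omega(s,r)\,ds+\Phi(r)\big(1-\omega(r^*,r)\big)-\int_{r^*}^t\Phi(s)\,\partial_s\omega(s,r)\,ds.$$

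In the first integral, (4) and (7) give
$$\|\Phi(r,z)-\Phi(s,z)\|_2\le C\tau^H\Big(\frac{s-r}{t-r}\Big)^H\Gamma^{(H)}_{t-r}(x-z).$$
The measure $\partial_s\omega\,ds$ has mass at most $1$ and is carried by $s-r\le C\rho^m$. The other two terms vanish unless $t-r\le C\rho^m$, and in the third one $\partial_s\omega\le C/(t-r)$. So each of the three terms gains a factor $(\rho^m/(t-r))^H$, and
$$\int\|\mathcal E(r,z)\|_2\,dz\le C\tau^H\bar\rho^{mH}(t-r)^{-H}.$$
The conditional isometry bounds the term by $C\sqrt\varepsilon\,\tau^{1/2}\bar\rho^{mH}\le CL\bar\rho^{\,p}$. ∎

### 3.5 Equivalence of the laws and lower bounds for the drift parameter

Put $\bar r_n=r_n$, with one exception: for Riesz noise with $H=1/4$ and nonconstant $\sigma$, put $\bar r_n=\log^2n$.

**Theorem 2.** *For every $c_0>0$ there is a continuous nondecreasing function $\Psi$ on $[0,1]$, with $\Psi(0)=0$, such that*
$$P_\theta(E)\le\Psi\big(P_{\theta'}(E)\big)\tag{26}$$
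*for every $n\ge2$, every set $\mathbb T$ of $n$ sampling times, every Borel set $E\subset\mathbb R^{nM}$, and all $\theta,\theta'\in[\Lambda^{-1},\Lambda]$ with $|\theta-\theta'|\le c_0/\bar r_n$.*

*Proof.* Take $B$ and $B'$ from Lemma 3, with the associated drifts $h$ and $h'$. We claim that
$$P_\theta=\mathcal P(W)\preceq\mathcal P\Big(W+\!\int\! h\Big)\preceq\mathcal P(W+B)\preceq\mathcal P'(W+B')\preceq\mathcal P'\Big(W+\!\int\! h'\Big)\preceq\mathcal P'(W)=P_{\theta'}.$$
The middle relation is Lemma 3, and for white noise nothing more is needed. The first and last relations follow from Lemma 4.

For the other two we use Lemma 5. On the observation set, $\|w-u\|_2\le C\nu^{m/2}$. If $\sigma$ is constant, this already proves them. Otherwise we apply Proposition 1, noting that $\rho^2\|h\|_6^3\le CL$ by (23). The entropy is bounded in each case:

- If $H<1/4$, then $p>H+\frac12$, and the entropy is at most $C\varepsilon$.
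- If $H=1/4$, it is at most $C\varepsilon\log^2n\le Cc_0$.
- If $H>1/4$, then $n^{2\eta}=\sqrt{r_n}$, and it is at most $Cc_0r_n^{-1/2}\log^2n$.

The claim is proved.

If $\mathrm{KL}(\widetilde P|Q)\le C$, the entropy inequality gives $\widetilde P(E)\le\Psi_0(Q(E))$, where
$$\Psi_0(q)=1\wedge\frac{C+\log2}{\log(1/q)}.$$
Let $E$ be closed, and let $E^\zeta$ be its closed $\zeta$-neighbourhood. Each relation $P\preceq Q$ then yields $P(E)\le\Psi_0(Q(E^\zeta))+\zeta$, where $\zeta\to0$ as $\nu\to0$. We compose the five inequalities and let $\nu\to0$. Since $P_\theta$ and $P_{\theta'}$ do not depend on $\nu$, we obtain (26) for closed sets, with $\Psi$ the fifth iterate of $\Psi_0$. Inner regularity extends it to Borel sets. ∎

**Corollary 1.** *Let $M\ge2$, and let $\sigma_0$ be Lipschitz, positive, and bounded away from $0$ and $\infty$. For $\theta,\lambda>0$, let $\mathbb P_{\theta,\lambda}$ be the law of $(u(t,x_k))_{t\in[0,T],\,k\le M}$ when $\sigma=\lambda\sigma_0$ in (1).*

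1. *For Riesz noise with $H\ge1/4$, that is $\beta\le\alpha/2$, distinct pairs $(\theta,\lambda)$ give mutually singular laws.*
2. *For Riesz noise with $H<1/4$, and for white noise, $\mathbb P_{\theta,\lambda}$ and $\mathbb P_{\theta',\lambda'}$ are equivalent if $\lambda^2\theta^{-\kappa}=(\lambda')^2(\theta')^{-\kappa}$, and mutually singular otherwise. In particular, neither $\theta$ nor $\lambda$ has a consistent estimator.*

*Proof.* The first point follows from Theorem 1 and Remark 1. In the second, Lemma 2 provides a consistent estimator of $\lambda^2\theta^{-\kappa}$, which gives the singularity. If the two values agree, apply Theorem 2 to $\sigma=\lambda\theta^{-\kappa/2}\sigma_0$, with $\Lambda$ large enough. Here $\bar r_n=1$, so (26) holds with the same $\Psi$ for all cylinder sets. By approximation it holds for all Borel sets of paths. Exchanging $\theta$ and $\theta'$ gives the equivalence. ∎

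**Corollary 2.** *Consider Riesz noise with $H\ge1/4$. For every $c_1>0$,*
$$\liminf_{n\to\infty}\ \inf_{\mathbb T,\,\widetilde\theta_n}\ \sup_{(\theta,\sigma)\in\Theta}\mathbf P\big(r_n|\widetilde\theta_n-\theta|\ge c_1\big)>0,$$
*where the infimum is over all sets of $n$ sampling times and all estimators based on the $M$ sites. Thus, for $M\ge2$, the minimax rate is $r_n$, and the estimator (14) attains it. If $H>1/4$, the lower bound also holds within the family $(\theta,\theta^{\kappa/2}\sigma)$, for each fixed $\sigma$ and with $\theta$ restricted to any interval.*

*Proof.* Take $|\theta-\theta'|=2c_1/r_n$ in Theorem 2, with $\sigma=1$ for the first assertion. Let $E=\{r_n|\widetilde\theta_n-\theta|<c_1\}$. If both error probabilities were below $q$, then (26) would give $1-q\le\Psi(q)$. This fails for small $q$. ∎

## 4 Conclusion

Whether finitely many sites can separate the drift from the volatility in (1) depends only on the spatial covariance of the noise and on $\alpha$. For Riesz noise the answer is positive exactly when $\beta\le\alpha/2$, and two sites then give the minimax rate. For the classical heat equation on the line, every Riesz noise allows joint estimation, while white noise does not. The nonlinearity of $\sigma$ does not move the threshold.

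Some questions remain open. At $H=1/4$ the minimax rate over $\Theta$ is exactly $\sqrt{\log n}$. Within the family generated by one nonconstant $\sigma$, however, we only place the optimal rate between $\sqrt{\log n}$ and $\log^2n$. We have not determined the optimal asymptotic variance. Finally, Proposition 1 uses the two-sided bound on $\sigma$, so the parabolic Anderson model requires an additional argument.
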